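\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{assp}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{\bf\large The Stochastic Away-Step Frank-Wolfe Algorithm\\
Can Be Far from Optimal Half of the Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the stochastic away-step Frank-Wolfe algorithm stays near the optimal solution once it gets there. The objective is smooth and strongly convex, the feasible region is a polytope with $N$ vertices, and gradient estimates are unbiased with bounded variance. A sample size of $\mathcal{O}(1/\varepsilon)$ per iteration suffices to reach an $\varepsilon$-optimal point in $\mathcal{O}(\log(1/\varepsilon))$ iterations. Keeping the expected error below $\varepsilon$ takes a sample size of $\Theta(N/\varepsilon)$ in the worst case. However large the sample size, there is a well-conditioned planar problem on which almost half of all iterates have error at least $1/5$, and the fraction one half is sharp. Even for additive symmetric noise, the required sample size can be exponential in the number of variables and constraints. The cause is that the active set grows while the algorithm is near the optimum, and must then be dismantled one vertex at a time after a bad estimate. Sub-Gaussian tails reduce the factor $N$ to $\log N$, and dropping vertices in groups removes it.
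\end{abstract}

\section{Introduction}

Frank-Wolfe algorithms minimize a smooth function over a polytope by solving one linear program (LP) per iteration. The away-step variant \cite{wolfe,gm} stores its iterate as a convex combination of \emph{active} vertices and may move away from the worst of them. With exact gradients and a strongly convex objective, it converges linearly \cite{lj,bs}. We consider it for the simulation optimization problem
\begin{equation}\label{problem}
\min_x\ f(x)=\E[F(x,\xi)]\quad\text{s.t. } x\in\X=\{x\in\R^d: Ax\le b\},
\end{equation}
where $\X$ is bounded and each gradient is estimated by averaging $n$ replications.

Boonsiriphatthanajaroen and Henderson \cite{bh} bound the first time $T_\varepsilon$ at which this algorithm visits an $\varepsilon$-optimal point. Their Lyapunov function combines the optimality gap with the number of active vertices, and their sample sizes depend on the total number $N$ of vertices. A user cannot observe $T_\varepsilon$, so in practice the algorithm runs past it. This raises a question. Does the algorithm remain near the optimum after time $T_\varepsilon$, and does $N$ really affect the sample size?

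We show that $N$ plays no role in reaching the optimum, but that the sample size needed to stay there is proportional to $N$. Near the optimum, small gradient errors can add a new active vertex, of negligible weight, in every iteration. Eventually one large error displaces the iterate. Away steps then remove the light vertices one by one, and each removal uses up an iteration without making progress. The recovery can therefore last as long as the accurate period that preceded it. As a result, the expected error at iteration $k$ can be of order $k/n$ rather than $1/n$, and it can grow to a constant. The standard Frank-Wolfe algorithm has no such defect.

Section~\ref{sec:related} reviews earlier work and summarizes our bounds. Section~\ref{sec:algs} states the algorithms, and Section~\ref{sec:prep} proves one-step estimates. Section~\ref{sec:iter} shows that $\varepsilon$-optimal points are reached quickly and occupy about half of the iterations or more. Section~\ref{sec:sample} contains the main results, Theorems~\ref{thm:plane} and~\ref{thm:additive}, together with the corresponding upper bounds.

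\section{Related Work}\label{sec:related}

An away step that removes a vertex from the active set is called a \emph{drop step}. Deterministic analyses \cite{lj,bs} use the fact that at most half of the steps are drop steps, so that these cost only a factor of two in the rate. The rate depends on a geometric constant, such as the pyramidal width \cite{lj}, the equivalent facial distance \cite{pr}, or its local version \cite{pr,wpp}. We use both the counting argument and the local constant. The counting argument applies from the start of a run, but it fails on later windows of iterations, and our lower bounds exploit this.

Stochastic away-step methods are analyzed in \cite{lwm}, where gradient errors decay with high probability, and in \cite{giz}, where growing samples give linear convergence in expectation for finite sums. The closest work is \cite{bh}, which uses a constant sample size. Under bounded variance, it bounds $\E T_\varepsilon$ by $\mathcal{O}(\varepsilon^{-1})$ with sample size $\mathcal{O}(\varepsilon^{-2})$. By putting the logarithm of the gap into its Lyapunov function, we reduce the total from $\mathcal{O}(\varepsilon^{-3})$ to $\mathcal{O}(\varepsilon^{-1}\log\varepsilon^{-1})$ replications. A total of order $\varepsilon^{-1}$ is already known for a different method, conditional gradient sliding \cite{lz}, so this improvement mainly serves as a benchmark for our lower bounds.

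Gradient errors do not accumulate in the standard Frank-Wolfe algorithm \cite{fg,hl}. With a constant step size $\gamma$, its limiting expected error is at most $D\sqrt{V_g/n}+\gamma LD^2/2$ on every polytope, in the notation of Section~\ref{sec:algs}. Errors do accumulate in accelerated gradient methods \cite{dgn}. We know of no earlier result showing that they accumulate through the active set of a Frank-Wolfe method, or that the number of vertices must enter the sample size. The remedy that we analyze is built from the step of Garber and Hazan \cite{gh}. Table~\ref{tab} summarizes the results.

\begin{table}[htb]
\centering
\begin{tabular}{llcccl}
{\bf Algorithm} & {\bf Goal} & {\bf Sub-Gaussian?} & {\bf Sample Size} & {\bf Iteration} & {\bf Source}\\[3pt]
Away-step & Reach & No & $\mathcal{O}(\varepsilon^{-2})$ & $\mathcal{O}(\varepsilon^{-1})$ & \cite{bh}\\
Away-step & Reach & No & $\mathcal{O}(\varepsilon^{-1})$ & $\mathcal{O}(\log\varepsilon^{-1})$ & Thm.~\ref{thm:hit}\\
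Away-step & Stay & No & $\Theta(\varepsilon^{-1}N)$ & $\mathcal{O}(\log\varepsilon^{-1})$ & Thms.~\ref{thm:last}, \ref{thm:plane}\\
Away-step & Stay & Yes & $\mathcal{O}(\varepsilon^{-1}\log N)$ & $\mathcal{O}(\log\varepsilon^{-1})$ & Thm.~\ref{thm:subg}\\
Grouped & Stay & No & $\mathcal{O}(\varepsilon^{-1})$ & $\mathcal{O}(\log\varepsilon^{-1})$ & Thm.~\ref{thm:fix}
\end{tabular}
\caption{``Reach'' bounds $\E T_\varepsilon$. ``Stay'' means that the expected error is at most $\varepsilon$ from the stated iteration onward. Our bounds hold $L$, $V_g$, the initial gap, and the rate $\rho$ of \eqref{rho} fixed.}\label{tab}
\end{table}

\section{Algorithms}\label{sec:algs}

Let $\V$ be the vertex set of $\X$, let $N=|\V|\ge2$, and let $D$ be the diameter of $\X$. Unmarked norms are Euclidean. The following assumptions are those of \cite{bh} and hold throughout.

\begin{assp}\label{a:f}
On $\X$, the function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz.
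\end{assp}

\begin{assp}\label{a:g}
At each $x\in\X$ we can draw i.i.d.\ vectors $G_1(x),G_2(x),\dots$ with $\E G_1(x)=\nabla f(x)$ and $\E\|G_1(x)-\nabla f(x)\|^2\le V_g$.
\end{assp}

The estimate $g_k$ is the average of $n$ fresh replications at the iterate $x_k$. Let $x^*$ solve \eqref{problem}, and write
\[
h_k=f(x_k)-f(x^*),\qquad \eta_k=\|g_k-\nabla f(x_k)\|,\qquad T_\varepsilon=\inf\{k\ge0:h_k\le\varepsilon\}.
\]
If $\mathcal F_k$ is the history before $g_k$ is drawn, then $\E[\eta_k^2\mid\mathcal F_k]\le V_g/n$.

Both algorithms below maintain a representation $x_k=\sum_{v\in\V}\alpha_v v$ as a convex combination. The active set is $U_k=\{v:\alpha_v>0\}$, and $N_k=|U_k|$. Algorithm~\ref{alg:away} is the away-step algorithm of \cite{bh}. Ties between vertices are broken arbitrarily, and $\gamma_k=0$ if $d_k=0$.

\begin{algorithm}[htb]
\caption{Away-Step Frank-Wolfe}\label{alg:away}
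\begin{algorithmic}
\STATE Start at a vertex $x_0$, with $U_0=\{x_0\}$
\FOR{$k=0,1,2,\dots$}
\STATE Draw $g_k$; find $s_k\in\arg\min_{s\in\V}g_k^Ts$ and $v_k\in\arg\max_{v\in U_k}g_k^Tv$
\IF{$g_k^T(x_k-s_k)\ge g_k^T(v_k-x_k)$}
\STATE $d_k=s_k-x_k$ and $\gamma_k^{\max}=1$ \quad(FW step)
\ELSE
\STATE $d_k=x_k-v_k$ and $\gamma_k^{\max}=\alpha_{v_k}/(1-\alpha_{v_k})$ \quad(away step)
\ENDIF
\STATE $\gamma_k=\min\{\gamma_k^{\max},\,-g_k^Td_k/(L\|d_k\|^2)\}$ and $x_{k+1}=x_k+\gamma_kd_k$
\STATE FW step: multiply all weights by $1-\gamma_k$, then add $\gamma_k$ to $\alpha_{s_k}$
\STATE Away step: multiply all weights by $1+\gamma_k$, then subtract $\gamma_k$ from $\alpha_{v_k}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call $g_k^T(x_k-s_k)$ the \emph{FW gap} and $g_k^T(v_k-x_k)$ the \emph{away gap}. A drop step is an away step with $\gamma_k=\gamma_k^{\max}$. It deletes $v_k$ and renormalizes the other weights. Set $I_k=0$ if step $k$ is a drop step and $I_k=1$ otherwise.

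Algorithm~\ref{alg:group} can drop many vertices with one gradient estimate and one LP. Its point $x_k(\Delta)$ is that of the local linear oracle in \cite{gh}. After the active vertices are sorted, finding $\Delta_k$ is a one-dimensional convex piecewise quadratic problem. All results before Section~\ref{sec:fix} concern Algorithm~\ref{alg:away}.

\begin{algorithm}[htb]
\caption{Frank-Wolfe with Grouped Drops}\label{alg:group}
\begin{algorithmic}
\STATE Start at a vertex $x_0$, with $U_0=\{x_0\}$
\FOR{$k=0,1,2,\dots$}
\STATE Draw $g_k$; find $s_k\in\arg\min_{s\in\V}g_k^Ts$
\STATE Define $x_k(\Delta)$ by taking total weight $\Delta$ from the active vertices, in decreasing order of $g_k^Tv$, and giving it to $s_k$
\STATE $\Delta_k=\arg\min_{0\le\Delta\le1}\{g_k^Tx_k(\Delta)+LD^2\Delta^2\}$ and $x_{k+1}=x_k(\Delta_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Preparatory Results}\label{sec:prep}

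The results of this section hold for every sequence of gradient estimates.

\begin{defn}
Given a representation $x=\sum_v\alpha_vv$, a \emph{transfer of weight $\Delta$} is a point $x+\sum_v\beta_v(w-v)$ with $w\in\X$, $0\le\beta_v\le\alpha_v$ and $\sum_v\beta_v=\Delta$. A number $\delta>0$ is \emph{admissible} if, for every $x\in\X$ and every representation of $x$, the solution $x^*$ is a transfer of weight at most $\|x-x^*\|/\delta$.
\end{defn}

The next lemma restates known geometry \cite{gm,gh,pr,wpp}. The constant in (a) is the local facial distance, which is at least the pyramidal width.

\begin{lemma}\label{lem:delta}
The following numbers are admissible.
\begin{enumerate}
\item[(a)] The minimum of $\dist(E,\conv(\V\setminus E))$ over nonempty faces $E\ne\X$ of the smallest face containing $x^*$.
\item[(b)] The radius of any ball centered at $x^*$ and contained in $\X$.
\end{enumerate}
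\end{lemma}

\begin{proof}
Assume $r=\|x-x^*\|>0$. For (a), note that $x^*$ is a transfer of weight one. By compactness, we can write it as a transfer of least weight $\Delta>0$. Let $E$ be the smallest face containing the corresponding $w$. Since $x^*=\sum_v(\alpha_v-\beta_v)v+\Delta w$, every face containing $x^*$ contains $E$. Suppose $\beta_v>0$ for some $v\in E$. For small $\lambda>0$ we have $w=\lambda v+(1-\lambda)w'$ with $w'\in E$. Replacing $w$ by $w'$ and $\beta_v$ by $\beta_v-\lambda\Delta$ then lowers the weight, a contradiction. Hence $\beta$ is supported outside $E$, and $r\ge\Delta\dist(E,\conv(\V\setminus E))$.

For (b), with radius $\delta$, take $w=x^*+\delta(x^*-x)/r$, $\Delta=r/(r+\delta)$ and $\beta=\Delta\alpha$.
\end{proof}

Fix an admissible $\delta$. A transfer of weight $\Delta$ moves $x$ by at most $\Delta D$, so $\delta\le D$. Define
\begin{equation}\label{rho}
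\rho=\frac{\mu\delta^2}{16LD^2}\le\frac1{16}.
\end{equation}
With $r_k=\|x_k-x^*\|$, strong convexity gives
\begin{equation}\label{sc}
g_k^T(x_k-x^*)\ge h_k+\frac\mu2r_k^2-\eta_kr_k.
\end{equation}

\begin{lemma}\label{lem:step}
Every iteration satisfies
\begin{align}
h_{k+1}&\le(1-\rho I_k)h_k+2\eta_k^2/L,\label{step1}\\
h_{k+1}&\le\max\{(1-\rho I_k/2)h_k,\ 5\eta_k^2/(\rho L)\}.\label{step2}
\end{align}
\end{lemma}

\begin{proof}
Let $a=-g_k^Td_k\ge0$, so that $L\gamma_k\|d_k\|^2\le a$. By smoothness and Young's inequality,
\begin{equation}\label{descent}
h_{k+1}-h_k\le-\gamma_ka+\gamma_k\|d_k\|\eta_k+\frac L2\gamma_k^2\|d_k\|^2\le-\frac{\gamma_ka}4+\frac{\eta_k^2}L .
\end{equation}
This proves \eqref{step1} for drop steps. Since $2a\ge g_k^T(v_k-s_k)$, admissibility gives $g_k^T(x_k-x^*)\le2ar_k/\delta$. Combining this with \eqref{sc} and $h_k+\mu r_k^2/2\ge r_k\sqrt{2\mu h_k}$, we get
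\begin{equation}\label{gap}
\sqrt{2\mu h_k}\le 2a/\delta+\eta_k,\qquad\text{and hence}\qquad a^2\ge\delta^2(\mu h_k-\eta_k^2)/4 .
\end{equation}
There are two kinds of non-drop steps.

\textit{Case I: the step size is not truncated.} Then $\gamma_ka/4\ge a^2/(4LD^2)\ge\rho h_k-\eta_k^2/(16L)$.

\textit{Case II: a FW step with $\gamma_k=1$.} By \eqref{sc}, $a\ge g_k^T(x_k-x^*)\ge h_k-\eta_k^2/(2\mu)$. Thus $a/4\ge\rho a\ge\rho h_k-\eta_k^2/(32L)$.

In both cases \eqref{descent} gives \eqref{step1}.

If $h_k<4\eta_k^2/(\rho L)$, then \eqref{step1} gives $h_{k+1}\le5\eta_k^2/(\rho L)$. Otherwise $2\eta_k^2/L\le\rho h_k/2$, which proves \eqref{step2} when $I_k=1$. In this second situation \eqref{gap} also gives $a\ge2D\eta_k$. The first inequality in \eqref{descent} then yields $h_{k+1}-h_k\le-\gamma_k(a/2-D\eta_k)\le0$, which covers $I_k=0$.
\end{proof}

\begin{lemma}\label{lem:count}
For $0\le j\le k$, we have $\sum_{i=j}^{k-1}I_i\ge(k-j+1-N_j)/2$. In particular, $\sum_{i<k}I_i\ge k/2$.
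\end{lemma}

\begin{proof}
Sum the inequalities $N_{i+1}-N_i\le2I_i-1$, and use $N_k\ge1=N_0$.
\end{proof}

\section{Iteration Complexity}\label{sec:iter}

The two guarantees in this section do not involve $N$.

\begin{thm}\label{thm:hit}
If $h_0>\varepsilon$ and $n\ge12V_g/(\rho L\varepsilon)$, then
\[
\Prob(T_\varepsilon>k)\le\frac{h_0}{\varepsilon}e^{-\rho k/4}\qquad\text{and}\qquad \E T_\varepsilon\le1+\frac4\rho\Big(1+\log\frac{h_0}\varepsilon\Big).
\]
\end{thm}

\begin{proof}
Let $\Phi_k=h_k(1-\rho)^{-(N_k-1)/2}$. On the event $\{T_\varepsilon>k\}$, \eqref{step1} gives
\[
\frac{\Phi_{k+1}}{\Phi_k}\le\Big(1-\rho I_k+\frac{2\eta_k^2}{L\varepsilon}\Big)(1-\rho)^{1/2-I_k}\le1-\frac\rho2+\frac{3\eta_k^2}{L\varepsilon}.
\]
The right side has conditional mean at most $1-\rho/4$. Therefore $\E[\Phi_k;T_\varepsilon>k]\le h_0e^{-\rho k/4}$. Since $\Phi_k>\varepsilon$ on this event, the tail bound follows. Summing the smaller of this bound and one over $k$ gives the bound on the mean.
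\end{proof}

\begin{thm}\label{thm:half}
For $K\ge1$, let $B_K=\rho^{-1}\big(h_0/K+2V_g/(Ln)\big)$. The expected fraction of indices $k<K$ with $h_k>\varepsilon$ is at most $1/2+B_K/\varepsilon$. Moreover, the average $\bar x$ of those $x_k$ with $k<K$ and $I_k=1$ satisfies $\E f(\bar x)-f(x^*)\le2B_K$.
\end{thm}

\begin{proof}
Summing \eqref{step1} gives $\E\sum_{k<K}I_kh_k\le KB_K$. By Lemma~\ref{lem:count}, at most $K/2$ of the indices have $I_k=0$. The first claim now follows from Markov's inequality, and the second from convexity.
\end{proof}

\section{Sample Size Complexity}\label{sec:sample}

We now determine the sample size needed for the iterates themselves to stay accurate.

\subsection{The Bounded Variance Case}

\begin{thm}\label{thm:last}
For every $k\ge0$,
\[
\E h_k\le(1-\rho)^{k/2}h_0+\frac{2V_g}{Ln}\min\Big\{k,\ N+\frac2\rho\Big\}.
\]
\end{thm}

\begin{proof}
Iterating \eqref{step1} and applying Lemma~\ref{lem:count} with $N_{j+1}\le N$, we obtain
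\[
h_k\le(1-\rho)^{k/2}h_0+\frac2L\sum_{j<k}(1-\rho)^{(k-j-N)_+/2}\,\eta_j^2 .
\]
The coefficients in the sum are deterministic and add up to at most $\min\{k,N+2/\rho\}$.
\end{proof}

Thus $n\ge4V_g(N+2/\rho)/(L\varepsilon)$ ensures $\E h_k\le\varepsilon$ for all $k\ge(2/\rho)\log(2h_0/\varepsilon)$. The next theorem shows that neither the factor $N$ here nor the constant $1/2$ in Theorem~\ref{thm:half} can be improved.

\begin{thm}\label{thm:plane}
Let $N\ge3$, $n\ge1$ and $V_g>0$, and put $q=\min\{V_g/(2n),1/10\}$. There are a polygon $\X\subset\R^2$ with $N$ vertices and an oracle for $f(x)=\|x\|^2/2$ satisfying Assumption~\ref{a:g}, with $L=\mu=\delta=1$ and $D\le4$, such that Algorithm~\ref{alg:away} started at $x^*$ satisfies
\[
\lim_{K\to\infty}\frac1K\#\Big\{k<K:h_k\ge\frac15\Big\}\ \ge\ \frac{1-q}2\big(1-e^{-q(N-2)}\big)\quad\text{almost surely.}
\]
\end{thm}

\begin{proof}
Let $M=N-2$ and let $u>0$ be small. The notation $o(1)$ refers to $u\to0$ with $M,n,q$ fixed. Only finitely many configurations occur below, so one sufficiently small $u$ serves for all of them. Let $\X$ be the convex hull of
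\[
0,\qquad p=(1,1),\qquad w_j=(j^2u^2,\,3+ju),\quad 1\le j\le M.
\]
Put $c_j=(1,-2ju)$. Then $c_j^Tp>0$ and $c_j^Tw_i=u^2((i-j)^2-j^2)-6ju$, so $w_j$ is the unique minimizer of $c_j^Tx$ on $\X$. The points $0$ and $p$ are also vertices, and $D\le4$. We have $x^*=0$, and every other vertex has second coordinate at least one. Hence $\delta=1$ is admissible by Lemma~\ref{lem:delta}(a).

\textit{Part I: growth of the active set.} Let $y_0=0$. For $1\le j\le M$, let $y_j$ be the result of one iteration from $y_{j-1}$ with gradient estimate $qc_j$. We claim that $y_j$ has active set $\{0,w_1,\dots,w_j\}$, and that the total weight on the $w_i$ is $o(1)$.

Suppose this holds for $y_{j-1}$, and call that weight $\omega$. Since $c_j^Tw_j\le c_j^Tw_i<0$ for $i\le j$, the LP returns $w_j$ and the away vertex is $0$. The FW gap is at least $(1-\omega)q|c_j^Tw_j|$, and the away gap is at most $\omega q|c_j^Tw_j|$. The algorithm therefore steps toward $w_j$, with a positive step size that is $o(1)$. This proves the claim. The points $y_j$ are distinct because their second coordinates increase.

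\textit{Part II: the oracle.} At $y_{j-1}$, for $1\le j\le M$, a replication is
\[
G=qc_j+\frac{n}{q}\,B\,(y_{j-1}-qc_j),\qquad B\sim\text{Bernoulli}(q/n).
\]
At all other points the oracle returns the exact gradient. The mean of $G$ is $y_{j-1}=\nabla f(y_{j-1})$, and its variance is at most $(n/q)\|y_{j-1}-qc_j\|^2=nq+o(1)\le V_g$.

Call an iteration at one of $y_0,\dots,y_{M-1}$ a \emph{trial}. Let $J\sim\text{Binomial}(n,q/n)$ be the number of its replications with $B=1$. If $J=0$, the algorithm moves from $y_{j-1}$ to $y_j$.

At $y_M$ the gradient is exact, so the step size is an exact line search. The LP returns $0$ and the away vertex is $w_M$. The away gap $y_M^Tw_M-\|y_M\|^2$ exceeds the FW gap $\|y_M\|^2$. Since $y_{M-1}^T(w_M-y_{M-1})\ge0$, the step is maximal. It restores $y_{M-1}$ and its weights, and the trials continue.

\textit{Part III: recovery.} In a trial at $y_{j-1}$ with $J\ge1$, the estimate is
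\[
qc_j+\frac Jq(y_{j-1}-qc_j)=(q-J,\,0)+o(1).
\]
The LP returns $p$. The FW gap is $J-q+o(1)$ and the away gap is $o(1)$. The next iterate is therefore
\[
x=tp+o(1),\qquad t=\min\{1,(J-q)/2\}\ge0.45 .
\]
At any point of this form, $f(x)=t^2+o(1)\ge1/5$ and the gradient is exact. The LP returns $0$, the FW gap is $\|x\|^2$, and a FW step would end at $0$ with active set $\{0\}$.

If some $w_i$ is active, then the away vertex is one of them, since $x^Tw_i=3t+o(1)$ and $x^Tp=2t+o(1)$. If the away step is selected, it is a drop step: its untruncated size is at least $\|x\|^2/D^2$, whereas $\gamma^{\max}=o(1)$. The iterate then keeps the form $tp+o(1)$. If no $w_i$ is active, then $x$ is a multiple of $p$, and either kind of step ends at $0$.

So the algorithm returns to $0$ after at most $j$ iterates of this form. When $J=1$ there are exactly $j$. Indeed, then $t\le1/2$, so while some $w_i$ is active the away gap $3t-2t^2+o(1)$ exceeds the FW gap $2t^2+o(1)$.

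\textit{Part IV: renewal.} The returns in Part III divide the run into i.i.d.\ cycles. The number $\Gamma$ of trials in a cycle is geometric, and the last trial has $j=\min\{\Gamma,M\}$. The cycle visits $y_M$ exactly $(\Gamma-M)_+$ times, so its length is at most
\[
\Gamma+(\Gamma-M)_++\min\{\Gamma,M\}=2\Gamma .
\]
Independently of $\Gamma$, the last trial has $J=1$ with probability at least $(1-q/n)^{n-1}\ge1-q$. Also,
\[
\E\min\{\Gamma,M\}=\big(1-(1-q/n)^{nM}\big)\E\Gamma\ge(1-e^{-qM})\E\Gamma .
\]
The renewal reward theorem completes the proof.
\end{proof}

If $n/V_g\to\infty$ and $NV_g/n\to\infty$, the lower bound tends to $1/2$. So does the upper bound of Theorem~\ref{thm:half} as $K\to\infty$, because $\rho\ge1/256$. Taking expectations in Theorem~\ref{thm:plane} also gives
\[
\limsup_{k\to\infty}\E h_k\ge\tfrac1{20}\min\{1,q(N-2)\}.
\]
For $N\ge12$ and $\varepsilon<1/20$, a guarantee that $\E h_k\le\varepsilon$ for all large $k$ therefore requires
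\[
n\ge\frac{(N-2)V_g}{40\,\varepsilon},
\]
which matches Theorem~\ref{thm:last} up to an absolute constant.

\subsection{The Additive Noise Case}

The preceding oracle depends on the iterate, and the polygon has as many constraints as vertices. Neither feature is needed for errors to accumulate. In the next example the noise consists of a small Gaussian term and rare outliers, and the factor $k$ in Theorem~\ref{thm:last} is attained up to exponentially large $k$.

\begin{thm}\label{thm:additive}
There are absolute constants $c,k_0>0$ with the following property. For each $d\ge3$ there are a polytope in $\R^d$ with $4(d-1)$ facets, a quadratic $f$ with $L=1$, $\mu=1/2$ and $1/\rho=\mathcal{O}(d)$, and a starting vertex with $h_0=1$. For all $n\ge1$, $V_g>0$ and $k_0\le k\le e^{cd}$, there is a symmetric random vector $W$ with $\E\|W\|^2\le V_g$ such that the oracle $G(x)=\nabla f(x)+W$ gives
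\[
\Prob(h_k\ge1/100)\ge c\min\{1,\ kV_g/n\}.
\]
\end{thm}

\begin{proof}
Put $m=d-2$ and write $x=(t,y,z)\in\R\times\R\times\R^m$. Let $p=(1,1,0)$, $x_0=p$, and
\[
\X=\conv\big(\{p,-p\}\cup(\{0\}\times[-1,3]\times[-1,1]^m)\big),\qquad f(x)=\tfrac12(t^2+y^2)+\tfrac14\|z\|^2 .
\]
This is a bipyramid over a box. It has $4(m+1)$ facets and $D^2=4m+16$. The identity $x=tp+(0,y-t,z)$ shows that $\X$ contains the ball of radius $1/3$ about $x^*=0$. Hence $1/\rho=\mathcal{O}(d)$ by Lemma~\ref{lem:delta}(b). Call a box vertex \emph{far} if its $y$-coordinate is $3$.

Let $q=\min\{V_g/n,1/k\}$ and $\tau=c_0\sqrt q/(mk)$, where $c_0\le1/2$ is a small absolute constant. Let
\[
W=(nS/4,\ 0,\ \sqrt n\,\tau Z),
\]
where $Z$ is standard Gaussian in $\R^m$ and, independently, $S=\pm1$ with probability $q/(2n)$ each and $S=0$ otherwise. Then $\E\|W\|^2=nq/16+nm\tau^2\le V_g$. The last block of $g_j$ is
\[
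\tilde g_j=z_j/2+\tau\zeta_j,
\]
where the $\zeta_j$ are i.i.d.\ standard Gaussian vectors, independent of all the variables $S$. We extend the sequence $\zeta_j$ to negative $j$. The implied constants below are absolute and independent of $c_0$. Since $k_0\le k\le e^{cd}$, we may assume that $k$ and $m$ are large.

\textit{Part I: a likely event.} Condition on all the variables $S$. Define
\[
R_{j,i}=\sup_{l\ge0}\big(2|\zeta_{j-1-l,i}|-l/4\big),\qquad\text{so that}\qquad R_{j+1,i}=\max\{R_{j,i}-1/4,\ 2|\zeta_{j,i}|\}.
\]
For fixed $j$ these variables are i.i.d., and $\E e^{R_{j,i}}\le\sum_{l\ge0} e^{-l/4}\,\E e^{2|\zeta_{0,1}|}<\infty$. Set
\[
C_0=1+\log\E e^{R_{0,1}},\qquad C_1=2C_0+4,\qquad c_1=\tfrac12\Prob(\zeta_{0,1}\ge1+C_0+C_1).
\]
Consider the following three statements about iteration $j$.
\begin{enumerate}
\item[(i)] $\|\zeta_j\|_1\le m$ and $\sum_iR_{j,i}\le C_0m$.
\item[(ii)] $\|\tilde g_j\|_1\ge m\tau/2$.
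\item[(iii)] If $\|z_j\|_1\le(C_0+C_1)m\tau$, then $|\tilde g_j^T\tilde v|\le\|\tilde g_j\|_1-c_1m\tau$ for the last block $\tilde v$ of every active box vertex.
\end{enumerate}
Statement (i) fails with probability $e^{-\Omega(m)}$, by Gaussian concentration and the exponential Markov inequality. So does (ii), by Gaussian concentration, since $\E[|\tilde g_{j,i}|\mid\mathcal F_j]\ge\tau\sqrt{2/\pi}$.

For (iii), condition on the past and fix $\sigma\in\{-1,1\}^m$. At least $m/2$ coordinates have $|z_{j,i}|/2\le(C_0+C_1)\tau$. Each of them independently satisfies $\sigma_i\tilde g_{j,i}\le-\tau$ with probability at least $2c_1$. By Chernoff's bound, at least $c_1m/2$ of them do so, except with probability $e^{-c_1m/8}$. In that case $\sigma^T\tilde g_j\le\|\tilde g_j\|_1-c_1m\tau$. Apply this to the at most $2k$ vectors $\sigma=\pm\tilde v$.

By a union bound, (i)--(iii) hold for all $j<k$ with probability $1-\mathcal{O}(k^2)e^{-\Omega(m)}$. This is at least $1/2$ when $c$ is small. We work on this event.

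\textit{Part II: growth of the active set.} Suppose that every $S$ is zero before some iteration $\ell$, where $k/2\le\ell<k$. In iteration $0$ the LP returns $-p$ and the step size is $1/2$, so $x_1=0$. We claim that each iteration $1\le j<\ell$ is a FW step to an inactive box vertex, with $\tau/4\le\gamma_j\le C_1\tau$. We also claim that, for $1\le j\le\ell$,
\begin{equation}\label{inv}
t_j=0,\qquad|y_j|\le3C_1\tau,\qquad|z_{j,i}|\le\tau(C_1+R_{j,i})\ \text{ for all }i.
\end{equation}
Assume the claims up to the start of iteration $j<\ell$. The total weight $\omega$ on box vertices is at most $kC_1\tau\le C_1c_0/m$, and $\|z_j\|_\infty\le\omega$. By (i) and \eqref{inv}, the hypothesis of (iii) holds. Together with (i) and (ii), it gives
\[
m\tau/2\le\|\tilde g_j\|_1\le\big((C_0+C_1)/2+1\big)m\tau=\tfrac34C_1m\tau .
\]
Since $|g_j^Tp|=|y_j|=\mathcal{O}(\tau)$, the LP returns a box vertex with last block $-\operatorname{sign}\tilde g_j$. By (iii), this vertex is inactive. As $g_j^Tx_j=\mathcal{O}(\tau)$, the FW gap is $\|\tilde g_j\|_1+\mathcal{O}(\tau)$. By (iii) for box vertices and (ii) for $\pm p$, the away gap is at most $\|\tilde g_j\|_1-c_1m\tau+\mathcal{O}(\tau)$. The FW step is therefore selected. Because $\|d_j\|^2=m+\mathcal{O}(1)$, its size is
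\[
\gamma_j=(1+\mathcal{O}(1/m))\,\|\tilde g_j\|_1/m\in[\tau/4,\,C_1\tau].
\]
The $y$-coordinate of $s_j$ has sign opposite to that of $y_j$ whenever $y_j\ne0$, so $|y_{j+1}|\le\max\{|y_j|,3\gamma_j\}$. If $|z_{j,i}|>2\tau|\zeta_{j,i}|$, then $\tilde g_{j,i}$ has the sign of $z_{j,i}$, and $|z_{j+1,i}|\le\max\{|z_{j,i}|-\gamma_j,\gamma_j\}$. Otherwise $|z_{j+1,i}|\le2\tau|\zeta_{j,i}|+\gamma_j$. The recursion for $R$ now gives \eqref{inv} at $j+1$, which proves the claims.

At the start of iteration $\ell$ there are $\ell-1$ active box vertices, each of weight between $\tau/8$ and $C_1\tau$. If the far ones have total weight $\omega_+$, then $y_\ell=4\omega_+-\omega$. By \eqref{inv}, their number is at least $(\ell-1)/(32C_1)-1$. This is at least $c_2k$ for an absolute constant $c_2\in(0,1/2)$.

\textit{Part III: one outlier.} Suppose further that exactly one variable $S$ in the first $k$ iterations is nonzero, that it equals $-1$, and that it occurs in iteration $\ell$. In this part, vector errors are measured in $\|\cdot\|_1$. All vertex coordinates lie in $[-3,3]$, so such errors also control inner products with points of $\X$.

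We have $x_\ell=\mathcal{O}(c_0)$ and $g_\ell=(-1/4,0,0)+\mathcal{O}(c_0)$. The LP returns $p$, and the away vertex is $-p$, whose weight is $1/2+\mathcal{O}(c_0)$. Whichever step is selected, its direction is $p+\mathcal{O}(c_0)$ and its size is $1/8+\mathcal{O}(c_0)$. Thus $x_{\ell+1}=p/8+\mathcal{O}(c_0)$, no vertex is removed, and the box weights at most double.

At an iterate $x=p/8+\mathcal{O}(c_0)$ with no outlier, the estimate is $g=p/8+\mathcal{O}(c_0)$. Up to $\mathcal{O}(c_0)$, the value $g^Tv$ is $3/8$ at far vertices, $1/4$ at $p$, $-1/8$ at the other box vertices, and $-1/4$ at $-p$, while $g^Tx$ is $1/32$. As long as a far vertex is active, the away gap $11/32+\mathcal{O}(c_0)$ exceeds the FW gap $9/32+\mathcal{O}(c_0)$. The untruncated step size is at least $1/(4D^2)$, whereas $\gamma^{\max}=\mathcal{O}(c_0/m)$. For small $c_0$, the step therefore drops a far vertex.

All these drops together delete weight $\mathcal{O}(c_0/m)$, so they move the iterate by $\mathcal{O}(c_0)$ in total. The argument thus applies until the far vertices are exhausted. If $\ell\ge k-c_2k$, we conclude that $h_k=1/64+\mathcal{O}(c_0)\ge1/100$.

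There are $n\lfloor c_2k\rfloor$ positions for such an outlier. They define disjoint events, each of probability $\frac q{2n}(1-q/n)^{nk-1}\ge\frac q{8n}$. By Part I,
\[
\Prob(h_k\ge1/100)\ge\lfloor c_2k\rfloor q/16\ge c\min\{1,kV_g/n\}.\qedhere
\]
\end{proof}

On this problem, a sample size of $\mathcal{O}(dV_g/\varepsilon)$ reaches an $\varepsilon$-optimal point in $\mathcal{O}(d\log\varepsilon^{-1})$ expected iterations. For small $\varepsilon$ and large $d$, keeping $\E h_k\le\varepsilon$ at iteration $k=\lfloor e^{cd}\rfloor$ requires a sample size of $e^{\Omega(d)}V_g/\varepsilon$.

Both lower bounds are worst-case statements, in which the noise law depends on $n$ and, in Theorem~\ref{thm:additive}, on $k$. The constant $c$ from the proof is very small. For additive noise we therefore obtain only a power of $N$, and we do not know the best exponent.

\subsection{The Sub-Gaussian Case}

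Theorem~\ref{thm:hit} needs only a variance bound. Lighter tails, as assumed in \cite{bh}, matter after time $T_\varepsilon$.

\begin{assp}\label{a:subg}
For all $x\in\X$ and $w\in\R^d$, $\ \E\exp\big(w^T(G_1(x)-\nabla f(x))\big)\le\exp\big(V_g\|w\|^2/(2d)\big)$.
\end{assp}

\begin{thm}\label{thm:subg}
Under Assumption~\ref{a:subg}, for every $k\ge0$,
\[
\E h_k\le(1-\rho/2)^{k/2}h_0+\frac{20V_g}{\rho Ln}\log\Big(1+\min\Big\{k,\ N+\frac4\rho\Big\}\Big).
\]
\end{thm}

\begin{proof}
Let $Y_j=n\eta_j^2/(4V_g)$ and $\lambda_j=(1-\rho/2)^{(k-j-N)_+/2}$. By \eqref{step2} and Lemma~\ref{lem:count},
\[
h_k\le(1-\rho/2)^{k/2}h_0+\frac{20V_g}{\rho Ln}\max_{j<k}\lambda_jY_j .
\]
A centered scalar $X$ that is sub-Gaussian with parameter $s$ satisfies $\E e^{X^2/(4s^2)}\le\sqrt2$. We apply this to each coordinate of $g_j-\nabla f(x_j)$, with $s^2=V_g/(nd)$. Convexity of the exponential then gives $\E e^{Y_j}\le\sqrt2$, and so $\E e^{\lambda_jY_j}-1\le\lambda_j$. Therefore
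\[
\E\exp\Big(\max_{j<k}\lambda_jY_j\Big)\le1+\sum_{j<k}\lambda_j\le1+\min\{k,N+4/\rho\},
\]
and Jensen's inequality finishes the proof.
\end{proof}

\subsection{Grouped Drops}\label{sec:fix}

Our lower bounds rely on a large active set. The Carath\'eodory reduction of \cite{bs} keeps $N_k\le d+1$ and preserves Lemma~\ref{lem:count}, so it replaces $N$ by $d+1$ in Theorem~\ref{thm:last}. Algorithm~\ref{alg:group} removes this term entirely, with no tail assumption.

\begin{thm}\label{thm:fix}
Under Assumptions~\ref{a:f} and~\ref{a:g}, Algorithm~\ref{alg:group} satisfies, for every $k\ge0$,
\[
\E h_k\le(1-4\rho)^kh_0+\frac{V_g}{4\rho Ln}.
\]
\end{thm}

\begin{proof}
Since $\|x_{k+1}-x_k\|\le D\Delta_k$, smoothness and Young's inequality give
\[
h_{k+1}-h_k\le\min_{0\le\Delta\le1}\big\{g_k^T(x_k(\Delta)-x_k)+LD^2\Delta^2\big\}+\frac{\eta_k^2}{2L}.
\]
The point $x_k(\Delta)$ minimizes $g_k^Tx$ over all transfers of weight $\Delta$. By admissibility, $x_k+4\rho(x^*-x_k)$ is a transfer of weight at most $4\rho r_k/\delta$. By \eqref{sc} and \eqref{rho}, the minimum is thus at most
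\[
-4\rho\Big(h_k+\frac\mu2r_k^2-\eta_kr_k\Big)+\rho\mu r_k^2\le-4\rho h_k+\frac{4\rho\eta_k^2}{\mu}\le-4\rho h_k+\frac{\eta_k^2}{4L}.
\]
Hence $h_{k+1}\le(1-4\rho)h_k+\eta_k^2/L$ in every iteration. Taking expectations and iterating gives the result.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bs} A.~Beck and S.~Shtern, \emph{Linearly convergent away-step conditional gradient for non-strongly convex functions}, Math. Program., 164 (2017).

\bibitem{bh} N.~Boonsiriphatthanajaroen and S.~G. Henderson, \emph{A new convergence analysis of two stochastic Frank-Wolfe algorithms}, arXiv:2504.04213, 2025.

\bibitem{dgn} O.~Devolder, F.~Glineur, and Yu.~Nesterov, \emph{First-order methods of smooth convex optimization with inexact oracle}, Math. Program., 146 (2014).

\bibitem{fg} R.~M. Freund and P.~Grigas, \emph{New analysis and results for the Frank-Wolfe method}, Math. Program., 155 (2016).

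\bibitem{gh} D.~Garber and E.~Hazan, \emph{A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization}, SIAM J. Optim., 26 (2016).

\bibitem{giz} D.~Goldfarb, G.~Iyengar, and C.~Zhou, \emph{Linear convergence of stochastic Frank Wolfe variants}, in AISTATS, 2017.

\bibitem{gm} J.~Gu\'elat and P.~Marcotte, \emph{Some comments on Wolfe's `away step'}, Math. Program., 35 (1986).

\bibitem{hl} E.~Hazan and H.~Luo, \emph{Variance-reduced and projection-free stochastic optimization}, in ICML, 2016.

\bibitem{lj} S.~Lacoste-Julien and M.~Jaggi, \emph{On the global linear convergence of Frank-Wolfe optimization variants}, in NIPS, 2015.

\bibitem{lwm} J.~Lafond, H.-T. Wai, and E.~Moulines, \emph{On the online Frank-Wolfe algorithms for convex and non-convex optimizations}, arXiv:1510.01171, 2015.

\bibitem{lz} G.~Lan and Y.~Zhou, \emph{Conditional gradient sliding for convex optimization}, SIAM J. Optim., 26 (2016).

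\bibitem{pr} J.~Pe\~na and D.~Rodr\'iguez, \emph{Polytope conditioning and linear convergence of the Frank-Wolfe algorithm}, Math. Oper. Res., 44 (2019).

\bibitem{wpp} E.~Wirth, J.~Pe\~na, and S.~Pokutta, \emph{Fast convergence of Frank-Wolfe algorithms on polytopes}, arXiv:2406.18789, 2024.

\bibitem{wolfe} P.~Wolfe, \emph{Convergence theory in nonlinear programming}, in Integer and Nonlinear Programming, North-Holland, 1970.

\end{thebibliography}

\end{document}
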